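# Universal Computation in Discrete-Attention Transformers: One Layer Suffices, and Two Outrun the Turing Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Smolensky et al. (2024) introduced the Production System Language PSL, whose productions compile to the single-head, MLP-free layers of a Discrete-Attention-only Transformer (DAT). They showed that a repeated block of five layers is a universal Turing machine, spending five layer evaluations on each simulated step. We improve both the depth and the speed within their architecture. On the same prompt, of length $P$, a fixed block of **two** layers carries out $t$ steps of any fixed one-tape machine in $O(\log P+t/\log^2P)$ layer evaluations. With a program prefix longer by a constant factor, **one** layer is universal and takes $3t+2$ evaluations. In both cases the prompt must contain all the tape used.

The second layer is necessary for a general speedup. With a fixed prefix, positions supplied only in the position variable, and the answer left in the first tape cell, the parity of $k$ bits takes $\Theta(k)$ evaluations with one production. With two productions and at most polynomial padding it takes $\Theta(\log k)$. We also show that two productions simulate any priority CRCW PRAM program, with one cell per processor and constant slowdown after a logarithmic start-up. All of these bounds count sequential layer evaluations, not total arithmetic.

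## 1 Synopsis: How Small, and How Fast, Can a Universal Production System Be?

A PSL production does very little. Each cell looks for a cell that passes some matching tests, and copies values from it. There is no arithmetic and no feed-forward network. Nevertheless, the DAT(UTM) Theorem of Smolensky et al. (2024, Sec. 8.2) shows that five productions, repeated, execute any Turing machine whose instructions appear in the prompt.

That construction follows the machine one step at a time, and at any moment almost every cell is idle. This paper asks how much the same architecture can do.

### 1.1 Three Questions

**(1) Questions**

a. How many layers does a universal repeat block need?

b. Must it spend a layer evaluation on every step of the simulated machine?

c. What does an additional layer in the block buy?

### 1.2 Answers and Outline

Let the simulated one-tape machine have $m$ instructions and halt after $t$ steps, without leaving the tape provided in a prompt of $P$ cells.

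**(2) Universal repeat blocks**

| | Layers | Program cells | Layer evaluations |
|---|---|---|---|
| Smolensky et al. (2024) | 5 | $m$ | $5t+O(1)$ |
| Theorem (14) | 2 | $m$ | $O\big(\log P+t\,\log^2(m+1)/\log^2P\big)$ |
| Theorem (19) | 1 | at most $12m+1$ | $3t+2$ |

So the answer to (1a) is one. The answer to (1b) is no: for a fixed machine, the number of steps executed per layer grows with the context. If $P=t^{\Theta(1)}$, then $O(t/\log^2t)$ evaluations suffice.

As for (1c), the second layer can save an exponential factor (Theorems 21–22). Further layers save at most a constant factor, provided polynomial padding and at least logarithmic time are allowed (Corollary 15).

**(3) Outline**

a. Sec. 2 discusses earlier work, and Sec. 3 fixes the model.

b. Secs. 4–6 build the two-layer machine in three stages: a parallel algorithm, its translation into many productions, and the folding of these into two.

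c. Sec. 7 builds the one-layer machine.

d. Sec. 8 proves the lower bounds.

## 2 Related Work

### 2.1 Transformers as Universal Machines

Pérez et al. (2021) proved Turing completeness for hard-attention transformers. Giannou et al. (2023) built a looped transformer that executes one stored instruction per loop. Musat (2026) simulates one Turing transition per iteration with three heads and an MLP. Zhou and Lu (2026) fit several transitions into one generated token, without reducing the number of serial block executions. Li et al. (2026) and Brösamle (2026) simulate sequential word RAMs with chain of thought, the latter using exact-match attention together with MLPs.

Each of these simulations spends at least one layer evaluation per simulated step. To our knowledge, Theorem (14) is the first universality theorem for transformers in which the number of steps per layer evaluation is unbounded.

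### 2.2 Transformers as Parallel Machines

Sanford et al. (2024) and Liu et al. (2025) relate attention to massively parallel computation, with local processing done by token-wise functions. Merrill and Sabharwal (2025) and Svete et al. (2026) characterize padded looped transformers by circuit classes. Theorem (13) belongs to this line. It uses exactly one cell per processor, and it must construct its own arithmetic out of matching, copying and successor.

Saunshi et al. (2025) and Xie et al. (2026) simulate many layers with one looped layer that has an MLP. Sec. 6 borrows the device, explicit in the latter, of moving the live state through disjoint groups of coordinates. Theorem (21) shows that in PSL such folding cannot reach a single layer at constant slowdown.

The proof of Theorem (22) uses the known connection between unique hard attention and first-order logic (Barceló et al., 2024; Yang et al., 2024). Our lower bounds do not extend to softmax attention, which can compute parity in two loops (Xie et al., 2026).

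### 2.3 Speeding Up Turing Machines

Parallel speedups of sequential machines are classical (Dymond and Tompa, 1985). Williams (2011) obtains time $O(t/\log t)$ with polynomially many processors, even for random-access machines. For one tape, Sec. 4 uses another classical idea: cut the tape where it is rarely crossed, guess the crossings, and check the pieces independently (Paterson, 1972; Paul et al., 1980). We claim no novelty for that idea. We arrange it so that a whole phase takes constant parallel time, using only the cells already in the prompt.

## 3 Functional Level: Programs, Prompts and Costs

We recall the model of Smolensky et al. (2024, Secs. 5–7). There are cells $1,\dots,P$, each holding values for finitely many variables. The variable $p$ holds the cell's position and is never assigned.

**(4) Productions**

a. A *Condition* is a conjunction of tests on a reading cell $N$ and a source cell $n$. A test compares a variable with a variable or a constant, by `==` or `!=`, or checks whether a variable is in a list of constants. A variable on the right of a comparison may carry the operator $+1$ or $-1$. These shift positions, and we let them fix all other values.

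b. An *Action* is a set of simultaneous assignments $x[N]:=y[n]$ or $x[N]:=\text{constant}$.

c. All cells $N$ are updated in parallel. Each selects the leftmost $n$ satisfying the Condition and performs the Action. If there is no such $n$, the production *fails* at $N$, which is left unchanged. Copying within a cell is obtained by including the test $p[n]==p[N]$.

d. Optionally, a production selects the rightmost match, or is causal and ignores cells to the right of $N$. Our constructions use neither option. Our lower bounds allow both.

A *repeat block* is a list of productions. A *pass* applies them in order, and the block terminates after a pass that changes nothing. Applying one production is one *layer evaluation*.

The compilers of Smolensky et al. turn each production into one single-head DAT layer without an MLP, with exactly these dynamics. Each test receives its own query and key register. Values are one-hot, so the width is linear in $P$ plus the alphabet size, for their universal program as for ours. The program text depends on neither. Below, $\bot$ is an ordinary constant, not a wildcard.

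**(5) Turing machines and prompts**

a. A machine has one tape and one halting state, distinct from its start state. For each other state $\sigma$ and each symbol $a$ it has exactly one instruction $\sigma,a\Rightarrow\sigma',a',\delta$, with $\delta\in\{\mathrm L,\mathrm R\}$. There are $m$ instructions in all.

b. The *standard prompt* is the one used for DAT(UTM). It has one cell per instruction, holding its five components, followed by the tape, one symbol per cell in the variable $s$. The start state is supplied, and the head is marked on the first tape cell. All remaining variables start at constants fixed by the program.

c. The tape is long enough that the head never leaves it. When the machine halts, the repeat block must terminate with the final tape in $s$.

Our intermediate model is the priority CRCW PRAM, which we simply call a PRAM. It has processors $0,\dots,P-1$ running one finite program, a fixed number of registers per processor, and a fixed number of shared arrays of length $P$. Its *words* are the integers $0,\dots,P-1$.

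In one step a processor can load $0$, $1$, its own index or $P-1$; copy a register; add, subtract, multiply or divide with remainder, provided the result is a word; compare and branch; or read or write an array entry. Reads precede writes. Among competing writers, the least index wins.

## 4 Higher Algorithmic Level: Many Turing Steps in One Parallel Step

Suppose that a PRAM holds the instructions and the tape in arrays, with states and symbols numbered below $A=m+1$. Let $b\ge0$ be the largest integer with $A^{13b}<P$. It is found in $O(\log P)$ steps by repeated division.

If $b=0$, we simulate the machine directly. At each step, $m$ processors compare their instructions with the current state and symbol, and the matching one acts. This takes $O(t)$ steps, and in this case $\log A/\log P\ge1/13$.

From now on $b\ge1$. Since $A^{26b}\ge A^{13(b+1)}\ge P$, we have $b\ge\log P/(26\log A)$.

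### 4.1 Segments and Guesses

Let the head be on square $h$. For an *offset* $o\in\{0,\dots,2b-1\}$, *block* $j$ consists of the $2b$ squares beginning at $h-o+2bj$. The head is in block 0.

Once the offset is fixed, the future computation divides into *segments*. A segment ends as soon as the head leaves its block, the machine halts, or $b$ steps have been made. Its *label* records the state reached and one of L, R or STAY, according to whether the head left the block to the left, to the right, or not at all.

A *guess* consists of an offset and a list of labels. Only the last label may contain the halting state. The list has length $2b$, except that it may be shorter if it ends in the halting state. A guess is *true* if its labels are those of the next segments. It is *productive* if it ends in the halting state or has at least $b$ STAY labels.

A non-halting STAY segment lasts exactly $b$ steps. A true productive guess therefore reaches the end of the computation or covers at least $b^2$ steps.

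Such a guess always exists. Consider the next $2b^2$ steps, or all remaining steps if there are fewer. Each step crosses a block boundary for exactly one of the $2b$ offsets. So for some offset, at most $b$ of these steps cross a boundary. The true guess with this offset covers at most $2b^2$ steps, and hence has at most $b$ labels L or R. Either it ends in the halting state, or at least $b$ of its $2b$ labels are STAY.

### 4.2 Checking a Guess Block by Block

Together with the current state, a guess assigns to each segment a block $j$, with $|j|\le2b$, and a starting state. It also gives the starting square of the first segment and of every segment that follows an L or R. A segment that follows a STAY starts where its predecessor ended, in the same block.

**(6) The check for block $j$.** Begin with the current content of the block. Run the segments assigned to it in order, each from its prescribed state and square, carrying the content forward. Accept if each produces its guessed label.

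A true guess passes all checks. Conversely, suppose that all checks pass and that the first $i-1$ labels are true. Then segment $i$ is run from the true state and square. It is also run on the true block content, because only earlier segments in that block can have changed it. Its label is therefore true. By induction the guess is true, and the checks have computed the new contents of all the blocks.

### 4.3 Tables and Phases

We first store the instructions in an array indexed by $\sigma A+a$. We then build two tables, with one processor per entry. Entries that involve invalid codes are marked as rejecting.

The first table gives the outcome of one segment, for every block content, starting square and state. It has $2bA^{2b+1}<P$ entries, each computed in $O(b)$ steps.

The second table is indexed by a current state, a guess, a block number and a block content. It records whether the guess is productive, whether (6) accepts, and the resulting content. For the block of the last segment, it also records the final state and head position. There are at most $3A$ labels, and $3A+1\le A^3$ and $2b(4b+1)\le A^{4b}$. So the number of entries is at most

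$$A\cdot 2b\,(3A+1)^{2b}\cdot(4b+1)\cdot A^{2b}\;\le\;A^{12b+1}\;<\;P .$$

Each entry is computed in $O(b)$ steps using the first table.

In another $O(b)$ steps we tabulate the powers of $A$ up to $A^{4b}$ and pack the tape into words of $2b$ base-$A$ digits. We add $2b+2$ dummy words at either end, which the true computation never visits. A block overlaps at most two words, so it can be extracted or replaced in $O(1)$ steps.

A *phase* uses one processor for each pair of a guess and a block number.

1. Each processor extracts its block and consults the second table. If the check rejects or the guess is unproductive, it sets a freshly cleared flag belonging to that guess.
2. The unflagged guesses are written to a common location, and one of them wins. By Secs. 4.1–4.2, a winner exists and is true and productive.
3. The winner's processors write back their blocks, first for even $j$ and then for odd $j$, so that no two modify the same word at once. The state and head position are updated.

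A phase takes $O(1)$ steps, and there are at most $t/b^2+1$ phases. Unpacking the tape takes $O(b)$ steps. This proves:

**(7) Speedup Lemma.** *A single PRAM program computes the final tape of any machine satisfying (5) that halts after $t$ steps, in time $O\big(\log P+t\log^2(m+1)/\log^2P\big)$.*

## 5 Lower Algorithmic Level: A Parallel Machine Made of Productions

Call a list of productions *plain* if it uses only leftmost, non-causal selection, tests $x[n]==y[N]$ or $x[n]==y[N]+1$, and assignments $x[N]:=y[n]$. Constants remain available as read-only variables with the same value in every cell.

A plain program also has a variable $\mathit{done}$, initially NO, which has the same value in all cells at the end of each pass. Its run ends with the first pass after which this value is YES.

### 5.1 Memory and Control

Cell $i+1$ plays processor $i$ and stores entry $i$ of each array. The word $i$ is represented by the position $i+1$. Four kinds of production do the work.

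**(8) Basic operations**

| | Condition | Action |
|---|---|---|
| Read | $p[n]==\mathit{addr}[N]$ | $r[N]:=X[n]$ |
| Write | $\mathit{dest}_X[n]==p[N]$ | $X[N]:=\mathit{val}[n]$ |
| Search | $X[n]==x[N],\ Y[n]==y[N],\dots$ | $r[N]:=p[n]$ |
| Successor | $p[n]==x[N]+1$ | $r[N]:=p[n]$ |

A processor that is not writing to $X$ has $\mathit{dest}_X=\bot$. Leftmost selection in Write is exactly the priority rule. Setting $r$ to $\bot$ beforehand makes failure detectable.

Search inverts any stored table. In particular it finds predecessors, and it finds the last cell as the one without a successor. It also tells every cell whether any cell has raised a flag, which provides global loop tests and the value of $\mathit{done}$.

Each cell keeps a program counter whose values are constants. The productions for an instruction are guarded by a test on this counter. They put the next label in a second variable, which is copied into the counter at the end of the pass. To branch on $x=y$, first write the label for inequality, then overwrite it under the Condition $p[n]==p[N],\ x[n]==y[N]$. The Write productions are unguarded and come after all reads.

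Thus each of these operations takes a bounded number of passes. We pad with idle instructions to keep the processors synchronized.

### 5.2 Arithmetic from Successor

If $P\le512$, arithmetic by repeated successor and predecessor takes bounded time. Assume $P>512$.

*Halving.* We tabulate $H(i)=\lfloor i/2\rfloor$ and $R(i)=i\bmod2$. At the start of round $r\ge1$, both are known for $i<2^r$, and a third table holds $J(i)=i-2^{r-1}$, or $\bot$ if this is negative. For $r=1$, $J$ is the predecessor table.

A processor $i$ acts if its own entries are unknown and those of $i'=J(J(i))=i-2^r$ are known. This happens exactly when $2^r\le i<2^{r+1}$. It sets $R(i)=R(i')$, and finds $H(i)=H(i')+2^{r-1}$ by searching for the $j$ with $J(j)=H(i')$. All processors then replace $J$ by $J\circ J$. After $O(\log P)$ rounds the tables are complete.

A processor can now remove the last bit of a word by reading $H$ and $R$, and append a bit by searching them.

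*Digits.* Put $w=\big\lfloor\tfrac13\lfloor\log_2(P-1)\rfloor\big\rfloor$ and $B=2^w$. Then $w\ge3$, so $B^3<P\le 2^{3w+3}\le B^4$. In $O(\log P)$ bit operations, each processor computes $w$ and the four base-$B$ digits of its own index. Afterwards, a word is split into digits by one Read and reassembled by one Search.

*Addition.* Every triple $(u,v,z)$ of digits occurs as the last three digits of some processor's index. That processor computes, bit by bit, the sum and difference of $u$ and $v$ with incoming carry or borrow $z\bmod 2$. It stores the resulting digits and the outgoing carry and borrow. This takes $O(w)$ operations. With these tables, words can be added, subtracted and compared in $O(1)$ operations.

*Multiplication and division.* The same processor now computes $uv$ by shifting and adding. If $z\ne0$, it also computes the quotient and remainder of $uB+v$ by $z$, by shifting and subtracting. This takes $O(w)$ operations on numbers below $2B^2<P$. These are the digit operations required by classical long multiplication and division (Knuth, 1997, Sec. 4.3.1). On four-digit numbers, those algorithms use $O(1)$ digit operations.

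Every PRAM instruction now takes a bounded number of passes, which gives:

**(9) Parallel-Machine Lemma.** *For every PRAM program there is a plain program that, on $P\ge2$ cells, reproduces any halting $T$-step run on $P$ processors in $O(\log P+T)$ passes.*

## 6 Implementational Level: Everything in Two Layers

### 6.1 Banks and Stages

Let a plain program have productions $R_1,\dots,R_\ell$. We keep several copies, or *banks*, of its variables. One bank holds the live state and the others hold $\bot$. A plain test on a bank full of $\bot$ always succeeds, so the conjunction of the tests on all banks has the same effect as the tests on the live bank.

The position causes a difficulty. It must enter the live bank, but a fixed Action that copies $p$ would feed it into idle banks too. We admit it at the right moment by making attention fail twice in a row.

Let $I$ be the production with no tests and no assignments, which succeeds everywhere. Let $F$ have no assignments and one test equating the read-only variables for NO and YES, so that it fails everywhere. Number the following $\Lambda=2\ell+3$ *stages* from 0:

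$$I,\ F,\ F,\ I,\ R_1,\ I,\ R_2,\ \dots,\ I,\ R_\ell .$$

When this list is executed cyclically, a cell sees two consecutive failures at stages 1 and 2, and nowhere else.

Bank $j$, for $0\le j<\Lambda$, has a copy $x_j$ of each variable $x\ne p$. For $j\ge3$ it also has a writable variable $p_j$. Stages 0–2 do not mention $p$. There are two further variables $g$ and $g'$. Initially, bank 0 holds the initial state of the plain program, and all other new variables are $\bot$.

**(10) Production FETCH**

a. Condition: for every $j$, all tests of stage $j$, with their variables subscripted by $j$.

b. Action: for every $j$, all assignments of stage $j$, subscripted by $j$; also $g[N]:=\bot$ and $g'[N]:=\bot$.

**(11) Production ROTATE**

a. Condition: $p[n]==p[N]$ and $\mathit{done}_0[N]$ `!=` YES.

b. Action: $x_{(j+1)\bmod\Lambda}[N]:=x_j[n]$ for all $x\neq p$ and all $j$; $\ g[N]:=p[n]$; $\ g'[N]:=g[n]$; $\ p_3[N]:=g'[n]$; $\ p_{j+1}[N]:=p_j[n]$ for $3\le j<\Lambda-1$.

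The repeat block is FETCH followed by ROTATE.

### 6.2 Correctness

Number the passes from 0. Until the plain program finishes, the following holds at the start of pass $\tau$, where $j=\tau\bmod\Lambda$.

> Bank $j$ holds the state reached after the first $\tau$ stages, with $p_j=p$ if $j\ge3$. All other banks hold $\bot$ in every cell.

This is true for $\tau=0$. Suppose it is true up to $\tau$. In FETCH, tests on idle banks succeed and assignments on idle banks copy $\bot$. So FETCH selects the same sources as stage $j$, fails at the same cells, and has the same effect on bank $j$. ROTATE then advances every bank.

It remains to check the value that enters $p_3$.

- If FETCH succeeded at the cell in pass $\tau$, it erased $g'$, so $p_3$ receives $\bot$.
- If it failed in pass $\tau$ but succeeded in pass $\tau-1$, the erased $g$ was moved into $g'$. Again $p_3$ receives $\bot$.
- If it failed in both passes, then $j=2$. The position placed in $g$ during pass $\tau-2$ has survived, and it reaches $p_3$.

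So $p_3$ receives $p$ exactly when bank 3 becomes live, and the induction is complete.

When the plain program finishes, its state returns to bank 0 with $\mathit{done}_0$ equal to YES everywhere. ROTATE is then disabled, and FETCH can only erase $g$ and $g'$. The block terminates within two more passes.

**(12) Folding Lemma.** *A plain program with $\ell$ productions that finishes in $T$ passes is simulated on the same cells by two productions, which terminate within $(2\ell+3)T+2$ passes.*

### 6.3 The Two-Layer Theorems

Lemmas (9) and (12) together give:

**(13) DAT(PRAM) Theorem.** *For every PRAM program there is a repeat block of two productions that, on $P\ge2$ cells, reproduces any halting $T$-step run on $P$ processors in $O(\log P+T)$ layer evaluations.*

Now take the standard prompt (5b). With a constant number of Searches, number each symbol by the index of the first instruction that reads it, and each non-halting state by the index of the first instruction that starts from it. Number the halting state by $m$, the index of the first tape cell. All these numbers are below $m+1$.

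Run the program of (7) by means of (9). Finally, restore each tape symbol by a Read from the instruction cell that its number names. This is one fixed plain program. Folding it by (12), with the prompt's variables serving as bank 0, yields our main result.

**(14) Two-Layer UTM Theorem.** *One fixed repeat block of two productions, and hence of two DAT layers, has the following property. Given the standard prompt, of length $P$, for an $m$-instruction machine that halts after $t$ steps without leaving the supplied tape, it terminates with the final tape after*

$$O\!\left(\log P+t\,\frac{\log^2(m+1)}{\log^2P}\right)$$

*layer evaluations. The implied constant is absolute.*

Theorem (13) also has a converse. A PRAM with $P^2$ processors evaluates any production in $O(1)$ steps: one processor tests each pair $(n,N)$, and a priority write selects the source for $N$. Reversing the numbering of the sources handles rightmost selection. Termination is detected by one more concurrent write.

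Suppose that inputs of length $k\ge2$ are padded with blanks to length $k^c$, where each program may choose its own integer $c$. The two simulations then give:

**(15) Corollary.** *Let $T(k)\ge\log k$. With polynomial padding, the same languages are decided by arbitrary repeat blocks in $O(T)$ layer evaluations, by two-production blocks in $O(T)$ layer evaluations, and by PRAMs with polynomially many processors in $O(T)$ steps.*

## 7 Universality of a Single Production

A lone production faces two obstacles. Every successful read overwrites all the writable variables of the reader, so a tape cell cannot read the state from its neighbor and also keep its symbol. Moreover, the same Condition must serve both for moving the head and for looking up instructions.

We therefore never address the next head cell. Instead, every other candidate is kept busy for one pass, and an inequality test exempts the one we want.

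### 7.1 The Production and the Prompt

Take states and symbols to be disjoint sets. Let $d$ range over $\{\mathrm L,\mathrm R\}$, and write $\bar d$ for the opposite direction.

A *name* is a pair $(a,d)$, a pair $(\sigma,d)$, or a special pair $\#$, and it may carry a star. A *signal* is ON, OFF, or a pair $(\sigma,d)$. A tuple is stored in several variables, which are tested and copied together. The variable $s$ is the first component of $\mathit{name}$.

**(16) Production U**

a. Condition: $\mathit{key}[n]==\mathit{name}[N]$, $\ \mathit{sig}[n]==\mathit{chan}[N]$, $\ \mathit{src}[n]$ `!=` $p[N]+1$, $\ \mathit{src}[n]$ `!=` $p[N]-1$.

b. Action: $\mathit{name}[N]:=\mathit{val}[n]$, $\ \mathit{sig}[N]:=\mathit{emit}[n]$, $\ \mathit{src}[N]:=p[n]$.

The prompt contains the cells listed in (17). Here $\sigma$ ranges over the non-halting states, and $\sigma,a\Rightarrow\sigma',a',\delta$ is the instruction for $(\sigma,a)$.

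**(17) Cells of the prompt**

| Cell | resting *name* | *chan* | *key* | *val* | *emit* |
|---|---|---|---|---|---|
| shield$(\sigma,d,a)$ | $\#$ | $(\sigma,d)$ | $(a,d)$ | $(a,d)^*$ | OFF |
| relay$(\sigma,d)$ | $\#$ | $(\sigma,d)$ | $(\sigma,d)$ | $(\sigma,d)^*$ | ON |
| rule$(\sigma,d,a)$ | $(\sigma,d)$ | ON | $(a,d)$ | $(a',\bar\delta)^*$ | $(\sigma',\delta)$ |
| reset$(v,\gamma)$ | $\bot$ | OFF | $v^*$ | $v$ | OFF |
| tape cell with symbol $a$ and side $d$ | $(a,d)$ | ON | $\#$ | $\#^*$ | ON |

There is one reset cell for each $(v,\gamma)$ of the form $((a,d),\mathrm{ON})$, $((\sigma,d),\mathrm{ON})$ or $(\#,(\sigma,d))$. Its signal is $\gamma$. Any other cell is *at rest* if it has its resting name and the signal OFF.

The order of the cells is: shields and relays, one reset, the rules, the remaining resets, and the tape. Thus no rule is adjacent to a shield or relay, and no shield, relay or rule is adjacent to the tape.

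Initially $\mathit{src}=\bot$ everywhere, all non-reset cells are at rest, and all tape cells have side R. The one exception is an extra tape cell placed just before the first square. It has the name $(a_0,\mathrm L)^*$, for an arbitrary symbol $a_0$, and the signal $(\sigma_0,\mathrm R)$, where $\sigma_0$ is the start state.

With $q$ non-halting states and $e$ symbols, so that $m=qe$, the number of cells before the first square is $4m+6q+2e+1\le12m+1$.

### 7.2 One Step in Three Passes

No key equals $\bot$, so reset cells never change. Only reset cells have starred keys. A cell with a starred name therefore matches exactly one cell, its reset, and is at rest after the next pass.

Call a non-reset cell *active* if its signal is not OFF. A resting cell has an unstarred name and a channel other than OFF, so it can read only an active cell.

**(18) Invariant.** The machine has just left tape cell $h$ in direction $d$ and is in state $\sigma$. The tape cells hold the correct symbols. Those to the left of $h$ have side L, and those to its right have side R. Cell $h$ has side $\bar d$, a starred name and the signal $(\sigma,d)$. Its $\mathit{src}$ is $\bot$ or the position of a rule. All other non-reset cells are at rest.

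The initial state satisfies (18), with $h$ the extra cell. Suppose (18) holds and $\sigma$ is not the halting state. Let $h'$ be the neighbor of $h$ in direction $d$.

*First pass.* Only $h$ is active, and its key is $\#$. It is read by exactly relay$(\sigma,d)$ and the cells shield$(\sigma,d,a)$ for all $a$. The inequality tests succeed because none of them is adjacent to a rule. They become starred, with signal ON and $\mathit{src}=h$. Cell $h$ comes to rest.

*Second pass.* The active cells are those shields and that relay. Each tape cell with side $d$ reads the shield for its own symbol, unless it is adjacent to $h$. The only such exception is $h'$. So all tape cells with side $d$, other than $h'$, become starred. They keep their symbols and sides, and their signals remain OFF.

Meanwhile the cells rule$(\sigma,d,a)$, which are not adjacent to $h$, read the relay. They become starred, with signal ON and with $\mathit{src}$ equal to the relay's position. The shields and the relay come to rest.

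*Third pass.* The active cells are those rules, whose keys are the names $(a,d)$. The only resting cell with such a name is $h'$. It is not adjacent to the relay, so it reads the rule for its symbol $a$. It receives the name $(a',\bar\delta)^*$, the signal $(\sigma',\delta)$ and the position of that rule. All previously starred cells come to rest.

Since $h$ has side $\bar d$, the sides are correct relative to $h'$. So (18) holds again, one machine step later.

Each of these passes changes some cell. When $\sigma$ is the halting state, no cell has the channel $(\sigma,d)$. One more pass brings $h$ to rest, and the next changes nothing. We have proved:

**(19) One-Layer UTM Theorem.** *Let an $m$-instruction machine halt after $t$ steps without leaving the supplied tape. On the prompt (17), whose program prefix has at most $12m+1$ cells, the repeat block consisting of U alone terminates with the final tape after $3t+2$ layer evaluations.*

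No cell ever has more than one match, so this result does not depend on the tie-breaking rule.

## 8 Limits: One Production Is Sequential

Both lower bounds concern the following task.

**(20) Parity in place.** The prompt consists of a fixed prefix, $k$ input bits, and any number of blanks. The prefix depends neither on the input nor on $P$. Apart from $p$, the initial state of each later cell depends only on its symbol and on whether it is the first input cell. The block must terminate with the parity of the input in the first input cell.

The prompts of both (14) and (19) have this form for any fixed machine.

### 8.1 A Linear Bound for One Production

Fix one production, a large $k$, and an amount of padding. We compare two runs. One is on the alternating input $0101\cdots$. The other is on the same input with bit $\lceil k/2\rceil$ flipped. Call the flipped cell $f$.

If the production is causal, $f$ never affects the first input cell, so the task cannot be solved. If its Condition contains an equality between $p[n]$ and $p[N]$, possibly shifted by one, information travels at most one cell per evaluation. Then $k/2-1$ evaluations are needed. So assume that the production is non-causal and that every test between $p[n]$ and $p[N]$ is an inequality.

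Define the *depth* of a position as its distance to the nearest of cell 1, the last input cell, and cell $P$. The depth of $f$ is at least $k/2-1$. Choose a constant $r_0$ larger than the position of the first input cell, every position named in the production, and every position initially stored in a variable other than $p$. Put $r_\tau=r_0+10\tau$.

We claim that the following hold after $\tau$ evaluations, as long as $f$ has depth greater than $r_\tau$.

1. Every cell other than $f$ has the same state in both runs.
2. Apart from $p$, the state of a cell of depth greater than $r_\tau$ is determined by its initial symbol, in the same way in both runs.
3. Every position stored in a variable other than $p$ has depth at most $r_\tau$.

These hold for $\tau=0$. Assume that they hold for $\tau$, and that $f$ has depth greater than $r_\tau+10$.

Call a cell *deep* if its depth exceeds $r_\tau+1$. Its position is at distance at least 2 from every stored or constant position. Any comparison with such a value therefore finds them unequal, even after a shift by one.

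Fix a reader $N$, in either run, and suppose that a deep cell $n$ satisfies the Condition. Then so does every deep cell $n'$ with the same initial symbol and $|n'-N|\ge2$. Indeed, the inequalities between $p[n']$ and $p[N]$ hold, and by items 2 and 3 every other test has the same outcome as for $n$.

At most three cells are within distance 1 of $N$. Hence a selected source that is deep must be among the first four deep cells with its symbol, or among the last four under rightmost selection.

The deep input cells form an interval. Its first eight and last eight cells have depth at most $r_\tau+9$. They do not include $f$, so their symbols alternate. The deep blank cells also form an interval, whose first four and last four cells satisfy the same depth bound. Every selected source therefore lies in

$$W=\{\text{cells of depth at most } r_\tau+9\}.$$

Selection may thus be restricted to $W$, on which the two runs agree. This gives item 1 at time $\tau+1$.

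A reader of depth greater than $r_\tau+10$ is deep and is at distance at least 2 from $W$. Its tests against cells of $W$ depend only on its initial symbol, and hence so does its new state. This gives item 2. Finally, a newly stored position is a constant, a previously stored position, or a member of $W$. This gives item 3, and the claim follows.

If both runs terminate within $T$ evaluations and $r_0+10T<k/2-1$, they give the same answer, although the two inputs have different parities. Hence:

**(21) One-Layer Lower Bound.** *If a repeat block of one production solves (20), then for every $k$ and every amount of padding it needs at least $k/20-O(1)$ layer evaluations on some input of length $k$. The additive constant depends only on the program and its prefix.*

Given one trailing blank, a Turing machine solves (20) in $O(k)$ steps. So the linear cost in (19) is optimal up to a constant factor, and the two layers in (14) cannot be reduced to one.

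### 8.2 A Logarithmic Bound for Any Number of Productions

View the prompt as a word, with a separate letter for each prefix cell. Consider the statements "after $\tau$ evaluations, variable $x$ of cell $i$ holds the position $i'$" and "after $\tau$ evaluations, it holds the constant $c$."

For a fixed block, these are expressible in first-order logic over the order $<$, with quantifier rank $O(\tau+1)$. To see this, note that one evaluation adds only a bounded number of quantifiers. They express the tests, the first or last match or the absence of a match, and the copied value.

We use a standard fact (Straubing, 1994). The words $a^i$ and $a^{i'}$ satisfy the same sentences of rank $r$ whenever $i,i'\ge2^r$, and this equivalence is preserved by concatenation. For $j=\lfloor k/2\rfloor$, the prompts with inputs $1^j0^{k-j}$ and $1^{j+1}0^{k-j-1}$ therefore agree on all sentences of rank up to $\log_2k-O(1)$. Their parities differ, so $\Omega(\log k)$ evaluations are needed.

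In the other direction, a PRAM computes parity along a binary tree in $O(\log k)$ steps. With (13), (19) and (21), we obtain:

**(22) Separation Theorem.** *With at least one and at most polynomially many blanks, the optimal number of layer evaluations for (20) is $\Theta(k)$ for a block of one production. It is $\Theta(\log k)$ for a block of any fixed number of productions greater than one.*

On inputs of the form $1^j0^{k-j}$, a PRAM finds the parity in $O(1)$ steps, by locating the first 0 and dividing by two. The argument above used only such inputs. So the additive $\log P$ in (13) is also necessary.

## 9 Discussion and Future Work

### 9.1 What the Constructions Show

One attention layer that only matches and copies is enough for universality. The second layer lets a cell alternate between communicating with other cells and rearranging its own state. That is enough to turn the context into a parallel computer, which builds its own arithmetic and then simulates a Turing machine faster than step by step.

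As with the original universality theorem, these results concern hand-written programs, bidirectional exact-match attention, and a tape allocated in advance. They say nothing about learning. The lower bounds also depend on the input convention (20), and richer positional encodings could change them.

### 9.2 Open Questions

We do not know whether the factor $\log^2P$ in (14) is the best possible. By (15), improving it under polynomial padding is a question about PRAM simulations of one-tape machines, and adding layers will not help. It also remains open whether a single production can be universal with exactly one prompt cell per instruction.

## References

Barceló, P., Kozachinskiy, A., Lin, A. W., and Podolskii, V. (2024). Logical languages accepted by transformer encoders with hard attention. *ICLR*.

Brösamle, M. (2026). Latest exact match attention. arXiv:2609.25802.

Dymond, P. W., and Tompa, M. (1985). Speedups of deterministic machines by synchronous parallel machines. *Journal of Computer and System Sciences* 30.

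Giannou, A., Rajput, S., Sohn, J., Lee, K., Lee, J. D., and Papailiopoulos, D. (2023). Looped transformers as programmable computers. arXiv:2301.13196.

Knuth, D. E. (1997). *The Art of Computer Programming*, Vol. 2, 3rd ed. Addison-Wesley.

Li, Y., Svete, A., Sabharwal, A., and Merrill, W. (2026). Efficiently representing algorithms with chain-of-thought transformers. arXiv:2606.19697.

Liu, J., et al. (2025). Fast attention mechanisms: a tale of parallelism. arXiv:2509.09001.

Merrill, W., and Sabharwal, A. (2025). Exact expressive power of transformers with padding. arXiv:2505.18948.

Musat, T. (2026). Minimum neural weight norm = Kolmogorov complexity. arXiv:2605.10878.

Paterson, M. S. (1972). Tape bounds for time-bounded Turing machines. *Journal of Computer and System Sciences* 6.

Paul, W. J., Prauß, E. J., and Reischuk, R. (1980). On alternation. *Acta Informatica* 14.

Pérez, J., Barceló, P., and Marinkovic, J. (2021). Attention is Turing-complete. *Journal of Machine Learning Research* 22.

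Sanford, C., Hsu, D., and Telgarsky, M. (2024). Transformers, parallel computation, and logarithmic depth. *ICML*.

Saunshi, N., Dikkala, N., Li, Z., Kumar, S., and Reddi, S. J. (2025). Reasoning with latent thoughts: on the power of looped transformers. *ICLR*.

Smolensky, P., Fernandez, R., Zhou, Z. H., Opper, M., Davies, A., and Gao, J. (2024). Mechanisms of symbol processing for in-context learning in transformer networks. arXiv:2410.17498.

Straubing, H. (1994). *Finite Automata, Formal Logic, and Circuit Complexity*. Birkhäuser.

Svete, A., Merrill, W., Cotterell, R., and Sabharwal, A. (2026). Revisiting padded transformer expressivity: which architectural choices matter and which don't. arXiv:2605.30523.

Williams, R. (2011). Parallelizing time with polynomial circuits. *Theory of Computing Systems* 48.

Xie, Q., Niu, F., He, J., Qiu, H., Zheng, Q., Wu, X., Chong, B., and He, T. (2026). Expressivity gains and frozen-KV bottlenecks in looped transformers. arXiv:2612.12433.

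Yang, A., Chiang, D., and Angluin, D. (2024). Masked hard-attention transformers recognize exactly the star-free languages. *NeurIPS*.

Zhou, K., and Lu, P. (2026). Internalizing chain-of-thought into looped transformers. arXiv:2610.25998.
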